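# Charging and rate control out of equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies charging and rate control in a network whose capacities and users change arbitrarily, and whose users learn prices only after their own round-trip delays. Each resource is shared in proportion to the payments it receives, and keeps a queue for each route. Utility is measured on sending rates, and is compared with that of any schedule, chosen with hindsight, that respects every capacity in every time slot. For fixed routes, and demand elasticities bounded by a constant less than two, we give a rule that loses only a fraction $\varepsilon$ of the charges paid, plus a start-up cost for each user. Under boundedness assumptions on the capacities, routes and users, a user with round-trip time $T$ has start-up cost $O(T)$ and backlog $O(T\log(1/\varepsilon))$, however quickly the optimum moves. Proportional fairness is a special case. The guarantee to an individual user on which this rests fails for elasticity above two. A second rule covers multiple routes and concave utilities of finite slope, at a further cost proportional to the variation of the comparison schedule.

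## 1 Introduction

Kelly [9] showed that the problem of maximizing aggregate utility in a network splits into one problem for each user and one for the network, and that it does so in two ways. A user may choose its rate at a given price per unit flow, or it may choose its charge per unit time and accept the rate that this buys. Either way, an equilibrium is a system optimum. He preferred the second scheme because prices fluctuate, and he asked whether rate control algorithms could be adapted to implement it.

A network with fluctuating prices need never be near an equilibrium. The capacity left for elastic traffic may change several times within a round trip, and connections continually begin and end. Our aim is a decomposition theorem that holds in these conditions, on every sample path.

Section 2 sets out the model and reduces the system's loss to a sum of losses of individual users. Much of the work following [9] concerns convergence in a fixed network: see [10] and [11], and, for heterogeneous delays, the local results of [6] and [15] and the global results of [16]. The closest results that we know for changing networks are those of Garg and Young and of Neely. Garg and Young [4] allow arrivals, departures and delays. They treat linear utilities and compare with schedules that give each connection a constant rate. Neely [14] allows arbitrary sample paths and uses current queue lengths. He comes within $\varepsilon$ of a benchmark that may plan over several slots, with queues of order $1/\varepsilon$. Queues of order $\log(1/\varepsilon)$ are obtained in [13] for a stationary random environment.

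Section 3 contains the main result, for users with a single route and demand elasticity at most $2-\eta$, where $\eta>0$. Such a user can fix each charge a round trip before learning the price, and still do almost as well as a user who sees every price before choosing its rate. It follows that the network does almost as well as the best schedule that needs no queues, with no penalty for the speed at which that schedule changes. Under boundedness assumptions, the queues needed for accuracy $\varepsilon$ are of order $\log(1/\varepsilon)$. We know of no earlier result of this order for arbitrary sample paths, even without delays. Section 4 gives explicit constants for proportional fairness.

In Section 5 we show that the number two cannot be increased in the guarantee to an individual user. In Section 6 we treat multiple routes and concave utilities of finite slope. Here each user pays, in proportion to its own round-trip time, for changes in the comparison schedule.

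## 2 The model

Let $J$ be a set of resources, and let a route $r$ be a list of $|r|$ distinct resources. A user $s$ is a finite set of routes, and each route belongs to one user. Time is divided into slots. There are finitely many users, and user $s$ is active during a finite interval $I_s$ of slots. Resource $j$ has capacity $C_j(t)>0$ in slot $t$. Nothing is assumed about how the capacities and intervals are generated.

In each slot $n\in I_s$, user $s$ sends a control cell along each of its routes. On route $r$ the cell visits resource $j$ in slot $n+T_{rj}$, and it returns in time to influence the cell sent in slot $n+T_s$. The delays are integers, non-decreasing along the route, with $0\le T_{rj}<T_s$. Cell $n$ carries a payment $w_{rj}(n)>0$ for each $j\in r$, so the user's *charge* is

$$m_s(n)=\sum_{r\in s}\sum_{j\in r}w_{rj}(n).$$

Payments are zero outside $I_s$. Resource $j$ sets the price

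$$\mu_j(t)=\frac1{C_j(t)}\sum_{r\ni j}w_{rj}(t-T_{rj}). \tag{1}$$

The price recorded by cell $n$ at resource $j$, the *share* that it buys there, and the price of its route are

$$q_{rj}(n)=\mu_j(n+T_{rj}),\qquad z_{rj}(n)=\frac{w_{rj}(n)}{q_{rj}(n)},\qquad \lambda_r(n)=\sum_{j\in r}q_{rj}(n).$$

Thus the cells present at a resource divide its capacity in proportion to their payments. This is the trading post of Shapley and Shubik [17], used for networks by Johari and Tsitsiklis [7].

The user sends an amount $y_r(n)$ of data with cell $n$. At each resource the data accompanying the cell join a queue for route $r$, and as much of this queue as possible, up to $z_{rj}(n)$, leaves with the cell. The *backlog* $Q_r(n)$ is the amount sent with cells up to $n$ that has not left the last resource with those cells. The user's rate is $x_s(n)=\sum_{r\in s}y_r(n)$, and its utility in slot $n$ is $U_s(x_s(n))$.

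A *schedule* is a collection of numbers $y_r^*(n)\ge0$ that vanish when the route's user is inactive. Write $x_s^*(n)=\sum_{r\in s}y_r^*(n)$. Call the schedule *feasible* if

$$\sum_{r\ni j}y_r^*(t-T_{rj})\le C_j(t)\qquad\text{for all } j,t. \tag{2}$$

Define the *regret* of user $s$ by

$$G_s(y^*)=\sum_{n\in I_s}\Big(U_s(x_s^*(n))-\sum_{r\in s}y_r^*(n)\lambda_r(n)\Big)-\sum_{n\in I_s}\Big(U_s(x_s(n))-m_s(n)\Big).$$

The two sums are the user's objectives in the two decompositions of [9].

**Lemma 1** *(i) For every feasible schedule,*

$$\sum_s\sum_{n\in I_s}\big(U_s(x_s^*(n))-U_s(x_s(n))\big)\le\sum_sG_s(y^*). \tag{3}$$

*(ii) Let $\beta\ge0$. If $\sum_{n\in I}(y_r(n)-z_{rj}(n))\le\beta$ for every $j\in r$ and every interval $I\subseteq I_s$, then $Q_r(n)\le|r|\beta$ for all $n$.*

*Proof.* By (1) and (2),

$$\sum_{r,n}y_r^*(n)\lambda_r(n)=\sum_{j,t}\mu_j(t)\sum_{r\ni j}y_r^*(t-T_{rj})\le\sum_{j,t}\mu_j(t)C_j(t)=\sum_{s,n}m_s(n),$$

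which gives (i).

For (ii), let $Q^i(n)$ be the backlog of the first $i$ resources of the route, with $Q^0=0$. If the $i$th resource is $j$, then

$$Q^i(n)=\max\big\{Q^{i-1}(n),\;Q^i(n-1)+y_r(n)-z_{rj}(n)\big\}.$$

Iterating back to the empty initial queues gives $\max_nQ^i(n)\le\max_nQ^{i-1}(n)+\beta$. □

We therefore need a rule for one user that keeps both regret and backlog small, whatever prices it meets. Following Weinberger and Ordentlich [18], we deal with delay by interleaving. The cells $n,n+T_s,n+2T_s,\dots$ form a *thread*, and each of the $T_s$ threads keeps its own state. Within a thread, each cell returns before the next is sent.

## 3 A decomposition for fixed routes

Consider a user with one route of $L$ resources, and omit the subscripts $s$ and $r$. Suppose that $U$ is strictly concave and continuously differentiable on $(0,\infty)$, with $U'$ decreasing from $\infty$ to $0$. Let $U(0)$ be the limiting value, possibly $-\infty$. Define the demand and the surplus at price $\lambda$ by

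$$D(\lambda)=(U')^{-1}(\lambda),\qquad V(\lambda)=\max_x\,\{U(x)-\lambda x\}.$$

Then $V$ is convex and $V'=-D$. Say that demand has *elasticity at most* $\gamma$ if $\lambda^\gamma D(\lambda)$ is non-decreasing. In this section we assume elasticity at most $2-\eta$, where $0<\eta\le1$.

Fix $0<\varepsilon\le\frac12$ and any initial price $v_0>0$. The state of a thread consists of a price forecast $p_j$ for each resource and a bound $P$ on the rate. Write $v=\sum_jp_j$.

*FORECAST*$(U,\eta,v_0;\varepsilon)$:

Begin with $p_j=v_0/L$ and $P=2D(v_0)$. At each step send $x=D(v)$ and pay $w_j=xp_j$. Let $q_j$ be the prices returned, and let $\lambda=\sum_jq_j$.

If $D(\lambda)>P$, *restart* with $p_j'=\lambda/L$ and $P'=2D(\lambda)$.

Otherwise the step is *ordinary*. Keep $P$, put

$$B=\frac{2P}{\eta},\qquad\theta=\frac xB,\qquad h(a,b)=\Big(\frac{1-\theta}a+\frac\theta b\Big)^{-1},$$

and set

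$$v'=h(v,\lambda)+\varepsilon\theta v,\qquad p_j'=h(p_j,q_j)+\frac1L\Big(v'-\sum_ih(p_i,q_i)\Big). \tag{4}$$

The charge $m=vD(v)$ maximizes $U(m/v)-m$, so it is the charge that the user of [9] would choose at price $v$. Since $v'\ge\min(v,\lambda)$, the inequality $D(v)\le P$ is preserved at every step. Hence $\theta\le\eta/2$. The weighted harmonic mean $h$ is concave and homogeneous, so $\sum_ih(p_i,q_i)\le h(v,\lambda)$, and therefore

$$p_j'\ge h(p_j,q_j)+\varepsilon\theta v/L. \tag{5}$$

With logarithmic utility, the choices $\theta=1$ and $\varepsilon=0$ would turn (4) into the rule for Leontief buyers studied by Cheung, Cole and Tao [2]. Our choice of $\theta$ makes the backlog logarithmic in the forecast, in the spirit of the exponential weights of [13]. The term in $\varepsilon$ plays the part of the fixed share of Herbster and Warmuth [5].

**Lemma 2** *At an ordinary step, $V(\lambda)-V(v)\le B\,(v-h(v,\lambda))$.*

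*Proof.* Fix $v$ and $P$, and let $\lambda$ range over the interval on which $D(\lambda)\le P$. Put $\sigma=\lambda/v$ and $\kappa=\sqrt{x/D(\lambda)}$. The right side minus the left side vanishes at $\lambda=v$, and its derivative in $\lambda$ is

$$D(\lambda)-B\theta\,\frac{h(v,\lambda)^2}{\lambda^2}=\frac{x}{\kappa^2}-\frac{x}{(\theta+(1-\theta)\sigma)^2}.$$

It is enough to show that $\kappa\le\theta+(1-\theta)\sigma$ for $\sigma\ge1$, and that the reverse inequality holds for $\sigma\le1$. Let $a=\eta/2$.

If $\sigma\ge1$, the elasticity bound, concavity and $\theta\le a$ give

$$\kappa\le\sigma^{1-a}\le a+(1-a)\sigma\le\theta+(1-\theta)\sigma.$$

If $\sigma\le1$, then $\sigma^{1-a}\le\kappa\le1$ and $\theta=ax/P\le a\kappa^2\le a\kappa$. Hence

$$\sigma\le\kappa\sigma^a\le\kappa\,(1-a(1-\sigma))\le\kappa-\theta(1-\sigma),$$

as required. □

Let $\lambda_-$ and $\lambda_+$ be the least and greatest of $v_0$ and the route prices that the user meets. Put $\rho=\lambda_+/\lambda_-$, and let $\hat x=D(\lambda_-)$ be the user's peak demand.

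**Theorem 1** *Suppose that a user with one route, and demand elasticity at most $2-\eta$, follows FORECAST. Then, whatever the capacities and the behaviour of other users, and for every schedule $y^*$,*

$$G(y^*)\le\varepsilon\sum_nm(n)+\frac{9T}{\eta}\big(U(\hat x)-V(v_0)\big). \tag{6}$$

*Further, for all $n$,*

$$Q(n)\le\frac{8LT\hat x}{\eta}\,\log\frac{60L\rho^2}{\varepsilon\eta}. \tag{7}$$

*Proof.* In each slot $U(x)-m=V(v)$ and $U(x^*)-\lambda x^*\le V(\lambda)$. So $G(y^*)$ is at most the sum of $V(\lambda)-V(v)$ over all steps.

Consider one thread, and divide it into epochs $0,1,\dots,k$, each except the last ending with a restart. Let $\ell_i$ be the value of $v$ at the start of epoch $i$, and put $d_i=D(\ell_i)$. Then $\ell_0=v_0$, $d_i>2d_{i-1}$ and $d_k\le\hat x$. During epoch $i$, $B$ takes the value $B_i=4d_i/\eta$.

At an ordinary step, Lemma 2 and (4) give

$$V(\lambda)-V(v)\le B_i(v-v')+\varepsilon m.$$

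At the restart that ends epoch $i$ we have $\lambda=\ell_{i+1}$. By convexity $V(\ell_i)-V(v)\le d_i(v-\ell_i)\le B_iv$, so

$$V(\lambda)-V(v)\le V(\ell_{i+1})-V(\ell_i)+B_iv.$$

Apart from the terms $\varepsilon m$, the sum over the thread is therefore at most

$$V(\ell_k)-V(v_0)+\frac4\eta\sum_{i=0}^kd_i\ell_i. \tag{8}$$

For $i\ge1$,

$$d_i\ell_i\le2(d_i-d_{i-1})U'(d_i)\le2\big(U(d_i)-U(d_{i-1})\big).$$

Also $d_0\ell_0=U(d_0)-V(v_0)$ and $V(\ell_k)\le U(d_k)$. Thus (8) is at most $(1+8/\eta)(U(\hat x)-V(v_0))$. Adding the $T$ threads proves (6).

To prove (7) we first bound the forecasts. We always have $v\ge\lambda_-$. At an ordinary step with $v\ge2\lambda_+$,

$$v'\le\frac v{1+\theta}+\frac{\theta v}2\le v,$$

while if $v<2\lambda_+$ then $v'\le2\lambda_++\lambda_+/2$. By induction,

$$\lambda_-\le v\le3\lambda_+. \tag{9}$$

The elasticity bound gives $D(v)\ge\hat x(\lambda_-/v)^2$, and $B\le4\hat x/\eta$. Hence $\theta v\ge\eta\lambda_-^2/(12\lambda_+)$. By (5), and the definition of a restart, every forecast satisfies

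$$\frac{\varepsilon\eta\lambda_-^2}{12L\lambda_+}\le p_j\le3\lambda_+.$$

At an ordinary step $z_j=xp_j/q_j$, so that $p_j/h(p_j,q_j)=1+(z_j-x)/B$. By (5) and the inequality $\log(1+u)\le u$,

$$x-z_j\le B\log(p_j'/p_j).$$

Over consecutive ordinary steps in epoch $i$, the sum of $x-z_j$ is thus at most $B_i\log(36L\rho^2/(\varepsilon\eta))$. The restart adds at most $P\le B_i/2$. Now $36\sqrt e<60$ and $\sum_iB_i\le8\hat x/\eta$. An interval of slots meets each thread in consecutive steps, so Lemma 1(ii) applies with

$$\beta=\frac{8T\hat x}\eta\log\frac{60L\rho^2}{\varepsilon\eta}.\qquad\square$$

The bounds of Theorem 1 involve the range of prices, and prices are themselves produced by the users. We next show that they stay bounded when all users follow the rule.

**Theorem 2** *Fix integers $L$ and $N$, numbers $0<C_-\le C_+$, and a finite list of triples $(U,\eta,v_0)$ satisfying the assumptions of this section. There is a constant $c$, depending only on these data, with the following property.*

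*Suppose that all capacities lie in $[C_-,C_+]$ and that at most $N$ cells visit a resource in any slot. Suppose that each user has one route of at most $L$ resources, and follows FORECAST with a triple from the list and a common $\varepsilon\in(0,\frac12]$. Then for every feasible schedule*

$$\sum_s\sum_{n\in I_s}U_s(x_s(n))\ \ge\ \sum_s\sum_{n\in I_s}U_s(x_s^*(n))-c\sum_s\big(\varepsilon|I_s|+T_s\big),$$

*and the backlog of user $s$ never exceeds $c\,T_s\log(1/\varepsilon)$.*

*Proof.* It is enough to confine the initial prices and all route prices to an interval $[a,b]\subset(0,\infty)$ that depends only on the data. Then (9) bounds the charges, and the result follows from Lemma 1(i) and Theorem 1.

Let $\eta$ be the least value on the list. Choose $v_1$ so small that $v_1\le v_0$ and $D(v_1)\ge C_+$ for every triple. Let $b$ exceed every $v_0$, and put

$$a=v_1\Big(\frac{v_1}{3b}\Big)^{1-\eta}\le v_1.$$

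Suppose that every cell sent up to slot $t$ has $v\in[a,3b]$, and consider a cell that returns by slot $t+1$. The prices that it records are determined by cells sent up to slot $t$.

The cell's own payments ensure that $\lambda\ge vD(v)/C_+$. If $v\le v_1$, this is at least $v\ge a$. If $v>v_1$, the elasticity bound shows that it is at least $v^{\eta-1}v_1^{2-\eta}\ge a$.

In the other direction, $\lambda\le LN\bar m/C_-$, where $\bar m$ is the greatest value of $vD(v)$ over the list and over $v\in[a,3b]$. Let $b\to\infty$. On $[a,v_1]$,

$$vD(v)\le a^{\eta-1}v_1^{2-\eta}D(v_1)=O\big(b^{(1-\eta)^2}\big)=o(b).$$

On $[v_1,3b]$ the maximum of $vD(v)$ is $o(b)$, since $D(v)\to0$ as $v\to\infty$. We may therefore fix $b$ so large that $LN\bar m/C_-\le b$.

Every price returned by slot $t+1$ then lies in $[a,b]$. By (9), applied to the steps taken so far, cells sent in slot $t+1$ have $v\in[a,3b]$. This completes the induction. □

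The constant $c$ does not depend on the number of resources, the delays, the time horizon, or the frequency with which capacities and users change. The schedule $y^*$ may be different in every slot.

## 4 An example: proportional fairness

The $\alpha$-fair utilities of Mo and Walrand [12] have $U'(x)$ proportional to $x^{-\alpha}$, and hence elasticity $1/\alpha$. Theorems 1 and 2 cover them for every $\alpha>\frac12$.

Take $U_s(x)=m_s\log x$, so that $\eta=1$. The user then pays exactly $m_s$ in each slot, and the rule determines only its rate and the division of its charge between resources. If the forward delays $T_{rj}$ are zero, the best feasible schedule is the one whose rates per unit charge are proportionally fair in every slot.

Suppose that capacities are at most $C_+$, and that each user starts at a rate $x_s^0=m_s/v_0\le C_+$. A user's own payments give $\lambda\ge m_s/C_+$, and so $\hat x\le C_+$. By (3) and (6), every feasible schedule satisfies

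$$\sum_sm_s\sum_{n\in I_s}\log\frac{x_s^*(n)}{x_s(n)}\ \le\ \sum_sm_s\Big(\varepsilon|I_s|+9T_s\Big(1+\log\frac{C_+}{x_s^0}\Big)\Big). \tag{10}$$

For instance, suppose that each connection lasts at least $9\varepsilon^{-1}(1+\log(C_+/x_s^0))$ of its own round trips. Then the geometric mean of the rates, over slots and over users weighted by charge, is at least $e^{-2\varepsilon}$ times that of any feasible schedule. Neither the route lengths nor the number of users enters this statement.

The backlog per resource on the route is at most $8\log(60L\rho^2/\varepsilon)$ times the bandwidth–delay product $T_s\hat x$. Here $\hat x$ is the greater of $x_s^0$ and the largest rate $m_s/\lambda(n)$ that the user's charge ever buys. If capacities are at least $C_-$, and the users present at any resource have total charge at most $M$, then $\lambda\le LM/C_-$. So the size of the population enters the backlog bound only through a logarithm.

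## 5 The critical elasticity

A rough calculation explains the number two. Let the price fluctuate about its mean with small relative variance $\sigma^2$. A user with elasticity $\gamma$ who sees each price in advance gains about $\gamma\sigma^2/2$ times its charge. A user who pays a constant charge buys at the harmonic mean price, and gains about $\sigma^2$ times its charge. The second gain is the larger when $\gamma<2$.

To make this precise, note that the derivative of $V$ with respect to $1/\lambda$ is $\lambda^2D(\lambda)$. Thus demand has elasticity at most two exactly when $V$ is a concave function of $1/\lambda$.

**Theorem 3** *Let $U$ be a concave utility for which the maximum defining $V(\lambda)$ is attained for every $\lambda>0$. Suppose that $V$ is not a concave function of $1/\lambda$. Then there are positive constants $\lambda_1,\lambda_2,\bar\lambda$ and $c$ with the following property.*

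*Let a user with one resource and round-trip time $T$ follow any deterministic rule for $kT$ slots. There is a sequence of prices in $\{\lambda_1,\lambda_2\}$, constant on successive blocks of $T$ slots, such that*

$$G(y^*)+\bar\lambda Q\ge ckT,$$

*where $Q$ is the final backlog and $y^*(n)$ is a demand at price $\lambda(n)$.*

*Proof.* Choose $\lambda_1$ and $\lambda_2$, with harmonic mean $\bar\lambda$, so that

$$c=\tfrac12V(\lambda_1)+\tfrac12V(\lambda_2)-V(\bar\lambda)>0.$$

Give each block one of the two prices, independently and with equal probability. We have $U(x)\le V(\bar\lambda)+\bar\lambda x$ and $\sum_nx(n)\le Q+\sum_nm(n)/\lambda(n)$. Hence

$$G(y^*)+\bar\lambda Q\ \ge\ \sum_n\big(V(\lambda(n))-V(\bar\lambda)\big)-\sum_nm(n)\Big(\frac{\bar\lambda}{\lambda(n)}-1\Big).$$

The first sum has expectation $ckT$. The charge $m(n)$ is determined by the prices of earlier blocks, so the second sum has expectation zero. Some sequence of prices therefore gives the stated inequality. □

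For such a user, regret and backlog cannot both be small relative to the length of the connection, unless the comparison schedule is restricted in some way.

## 6 General utilities and routing

Now let a user have several routes. Let $U$ be concave, non-decreasing and continuously differentiable on $[0,\infty)$, with $0<U'(0)<\infty$. This includes the utilities of Section 2 of [9]. Put

$$v=2U'(0),\qquad g(x)=vx-U(x).$$

Then $g$ is convex, with $v/2\le g'\le v$. We regard the user as valuing flow at the constant rate $v$, while bearing a cost $g$.

To represent this cost, the user places a private resource, labelled $0$, at the head of all its routes. Payments to it are notional and are not part of $m(n)$. If they total $\omega(n)$ in slot $n$, its capacity $c(n)$ is the unique solution of $cg'(c)=\omega(n)$. Its price is then $\nu(n)=g'(c(n))$. Data $f_r(n)$ are offered to its queue for route $r$, and $y_r(n)$ is the amount that leaves this queue for the network. In particular $x(n)\le c(n)$.

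Fix $0<\varepsilon\le\frac12$ and a probing rate $\delta>0$. For route $r$ put

$$L=|r|+1,\qquad k=\lceil\log_2(2L/\varepsilon)\rceil,\qquad K=K_r=2k.$$

Each thread on the route keeps a number $W_j$ for each $j\in r\cup\{0\}$, which may be viewed as a stock of shares bought but not yet used.

*STOCK*$(U;\varepsilon,\delta)$:

Begin with $W_j=K\delta$ for all $j$. At each step put

$$\pi_j=\frac{W_j^{-k-1}}{\sum_iW_i^{-k-1}},\qquad\xi=\frac1K\sum_j\pi_jW_j.$$

Pay $w_j=v\xi\pi_j$, and offer data $f=(\xi-2\delta)^+$. When the shares $z_j$ are known, set

$$\tilde W_j=W_j+z_j-f,\qquad W_j'=\min\big\{\tilde W_j,\;2\min_i\tilde W_i\big\}.$$

The stocks always lie within a factor two of one another, so $W_j/(2K)\le\xi\le2W_j/K$ for each $j$. If $W_j\ge K\delta$, then $f\le(2/K)(W_j-K\delta)$, and so $\tilde W_j\ge K\delta$. Also

$$W_j'\le\Big(1-\frac1{2K}\Big)W_j+z_j+2\delta.$$

Define

$$\hat z_r=2\delta+\min_{j\in r}\max_nz_{rj}(n).$$

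By induction, at every step,

$$K\delta\le\min_jW_j\le2K\hat z_r,\qquad\max_jW_j\le4K\hat z_r. \tag{11}$$

We measure the stocks by the soft minimum $\Phi=(\sum_jW_j^{-k})^{-1/k}$, a relative of the polynomial potentials of [1]. Since $2^k\ge L$, (11) gives

$$K\delta/2\le\Phi\le2K\hat z_r. \tag{12}$$

**Lemma 3** *At each step, $K\log(\Phi'/\Phi)\ge1-\varepsilon-(\nu+\lambda_r)/v$.*

*Proof.* Put $u_j=z_j/\xi=v\pi_j/q_j$, so that $\sum_j\pi_j/u_j=(\nu+\lambda_r)/v$. Put $\theta_j=\xi/W_j$, so that $k\theta_j\le1$. Since $f\le\xi$, Bernoulli's inequality and the convexity of $1/u$ give

$$\Big(\frac{\tilde W_j}{W_j}\Big)^{-k}\le\big(1+\theta_j(u_j-1)\big)^{-k}\le\frac1{1-k\theta_j+k\theta_ju_j}\le1+k\theta_j\Big(\frac1{u_j}-1\Big).$$

The definition of $\xi$ gives $W_j^{-k}\theta_j=\Phi^{-k}\pi_j/K$. Multiplying by $W_j^{-k}$ and summing, we obtain

$$\sum_j\tilde W_j^{-k}\le\Phi^{-k}\Big(1+\frac12\Big(\frac{\nu+\lambda_r}v-1\Big)\Big).$$

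Passing from $\tilde W$ to $W'$ multiplies the left side by at most $1+L2^{-k}\le1+\varepsilon/2$. Now take logarithms and use $\log(1+u)\le u$. □

Define the *variation* of a schedule on route $r$ by

$$\Delta_r=\sum_n\big(y_r^*(n-1)-y_r^*(n)\big)^+,$$

where the sum is over all integers $n$. If the flow is constant during $I_s$, then $\Delta_r$ equals that constant.

**Theorem 4** *Suppose that user $s$, with a utility satisfying the assumptions of this section, follows STOCK on each route. Then, whatever the capacities and the behaviour of other users, and for every schedule $y^*$,*

$$G_s(y^*)\le2U_s'(0)\sum_{r\in s}\Big\{\sum_{n\in I_s}\big(\varepsilon y_r^*(n)+2\delta\big)+T_sK_r\Big(4\hat z_r+\Delta_r\log\frac{4\hat z_r}\delta\Big)\Big\}. \tag{13}$$

*Further, $Q_r(n)\le4(|r|+1)T_sK_r\hat z_r$ for all $r\in s$ and all $n$.*

*Proof.* Write $T=T_s$. At each step $f-z_j\le W_j-W_j'$. By (11), the sum of $f_r(n)-z_{rj}(n)$ over any interval is at most $\beta_r=4TK_r\hat z_r$. Lemma 1(ii), applied to the route with resource $0$ prefixed, gives the bound on $Q_r$. Applied to resource $0$ alone, it gives $\sum_nf_r(n)\le\sum_ny_r(n)+\beta_r$. Since $m(n)+\omega(n)=v\sum_r\xi_r(n)$ and $\xi_r\le f_r+2\delta$,

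$$\sum_n\big(m(n)+\omega(n)\big)\le v\sum_nx(n)+v\sum_r\big(\beta_r+2\delta|I_s|\big). \tag{14}$$

In each slot $g(x)\le g(c)$. By convexity, $g(x^*)\ge g(c)+\nu x^*-\omega$. Hence

$$U(x)\ge vx-\omega+\nu x^*-g(x^*)=vx-\omega+U(x^*)-(v-\nu)x^*.$$

Summing over $n$ and using (14),

$$G_s(y^*)\le\sum_{r,n}y_r^*(n)\big(v-\nu(n)-\lambda_r(n)\big)+v\sum_r\big(\beta_r+2\delta|I_s|\big). \tag{15}$$

Fix $r$. Let $\Phi(n)$ be the potential before cell $n$ is sent, and let $\Phi(n+T)$ be its value after the corresponding update. By (12), $\phi(n)=\log(2\Phi(n)/(K_r\delta))$ lies in $[0,\Gamma]$, where $\Gamma=\log(4\hat z_r/\delta)$. Lemma 3 gives

$$\begin{aligned}\sum_ny_r^*(n)\big((1-\varepsilon)v-\nu(n)-\lambda_r(n)\big)&\le vK_r\sum_ny_r^*(n)\big(\phi(n+T)-\phi(n)\big)\\&\le vK_r\Gamma\sum_n\big(y_r^*(n-T)-y_r^*(n)\big)^+\\&\le vK_r\Gamma\,T\Delta_r.\end{aligned}$$

Substitution in (15) proves (13). □

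By Lemma 1(i), the loss of a network in which each user follows one of our two rules is at most the sum of the corresponding bounds (6) and (13). No assumption on prices is needed for (13), since $\hat z_r-2\delta$ is at most the peak capacity of any resource on the route.

The dependence of (13) on $T_s\Delta_r$ has the right order, apart from logarithms. Suppose that $U'(x)\to0$ as $x\to\infty$. The surplus $V$ is constant for $\lambda\ge U'(0)$ and larger for smaller $\lambda$, so it is not concave in $1/\lambda$. Theorem 3 then supplies a schedule of variation $O(k)$ against which regret, or backlog, is of order $kT$.

Finally, suppose that capacities are constant, and that all users follow STOCK during the same interval. Take $y^*$ to be a constant solution of the system problem of [9], and let $\delta=\varepsilon$. For a given network and utilities, the average utility falls short of the optimum by at most $O(\varepsilon)$ after $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ round trips. For static linear problems without delays, an iteration count of order $1/\varepsilon$ up to logarithms, uniformly in the data, is due to Diakonikolas and Kornowski [3].

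## 7 Concluding remarks

Charging per unit time can be justified without an appeal to equilibrium. On fixed routes, with demand elasticity bounded by a constant less than two, users who see only their own delayed prices can almost match any schedule that is feasible slot by slot. For multiple routes and utilities of finite slope, the same holds for schedules that change slowly on the scale of each user's own round trip.

The scheme needs a queue for each route at each resource, a payment for each hop, and control cells whose delays are constant. Utility is credited when data are sent, so it includes any backlog left when a user departs. The backlog bounds involve peak rates, and do not bound waiting times. The comparison schedule may not itself use queues. Regret is measured at the prices that actually occur, so it does not address users who manipulate prices, as in [7].

We have not settled the case of elasticity exactly two, or whether the factor $\log(1/\varepsilon)$ in the backlog is necessary. It would also be useful to know whether comparable guarantees are possible with a single queue at each resource and the aggregate congestion signals surveyed in [8].
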